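\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,booktabs}

\def\Prob{\mathbf{P}}
\def\E{\mathbb{E}}
\def\clique{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\aff}{aff}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Exact growth laws for all subgraph counts in random clique covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Williamson and Tec showed that a union of $N$ cliques drawn from a stable beta process has order $N^\sigma$ vertices and $O(\min(N^{(1+\sigma)/2},N^{3\sigma/2}))$ edges. We replace this bound by an almost sure asymptotic expansion that holds for every subgraph count. The number of embeddings of a fixed graph $H$ without isolated vertices is $N^{\sigma a}(P_H(\log N)+O(N^{-\delta}))$. Here $a$ is the fractional independence number of $H$, and $P_H$ is a polynomial whose degree is the dimension of the set of maximum fractional independent sets. We give its leading coefficient explicitly. We also determine the average degree up to a vanishing additive error, the global and local clustering coefficients, and the limiting degree distribution. All results cover both fully and partially observed cliques.
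\end{abstract}

\section{INTRODUCTION}

A prior on networks is often judged by the small patterns it produces. The number of edges measures sparsity, the numbers of stars describe the degrees, and the number of triangles measures transitivity. To know what a prior assumes about a large network, we need to know how these counts grow.

Several Bayesian nonparametric priors generate sparse graphs \citep{CF17,CCB16,CD18}. To combine sparsity with local density, \citet{WT19} proposed taking the union of $N$ random cliques, chosen by a stable beta Indian buffet process with index $\sigma\in(0,1)$. Their main result is that the number of vertices grows as $N^\sigma$, while
\begin{equation}\label{eq:old}
|E|=O\big(\min(N^{(1+\sigma)/2},N^{3\sigma/2})\big).
\end{equation}
They also argue that the average local clustering coefficient does not vanish.

For related models with independent edges, the edge count is known to have the smaller order $|V|\log|V|$ \citep{J18,AGHL25}, and the orders of the wedge and triangle counts are also known \citep{AGHL25}. The mean number of edges is insensitive to dependence, so the same order is to be expected for clique covers. Larger subgraphs are a different matter. One clique can supply many edges at once, and the probability of a subgraph can exceed the product of its edge probabilities by an unbounded factor. Moreover, when logarithmic factors appear, even an exact leading term can leave a relative error of order $1/\log N$.

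In this paper we address both difficulties. Let $H$ be any finite graph without isolated vertices, and let $X_H(N)$ be its number of embeddings in the random graph. We prove that, almost surely,
$$X_H(N)=N^{\sigma a(H)}\big(P_H(\log N)+O(N^{-\delta})\big)$$
for some $\delta>0$ and some polynomial $P_H$ (Theorem~\ref{thm:main}). The exponent $a(H)$ is the value of a linear program, the degree of $P_H$ is the dimension of its optimal face, and the leading coefficient is explicit. When $H$ is a single edge we compute the whole polynomial, which turns \eqref{eq:old} into a two-term formula (Section~\ref{sec:sparsity}). We then show that the global clustering coefficient decays as $|V|^{-1/2}$, although the neighborhood of almost every vertex is a clique (Section~\ref{sec:clustering}), and that the tail exponent of the degree distribution does not depend on $\sigma$ (Section~\ref{sec:degree}).

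\section{RANDOM CLIQUE COVERS}

\subsection{CLIQUES FROM THE STABLE BETA PROCESS}

Fix $\alpha>0$, $\sigma\in(0,1)$ and $c>-\sigma$. The atoms $\mu_1>\mu_2>\cdots$ of the stable beta process \citep{TG09} form a Poisson process on $(0,1)$ with intensity
$$\nu(dx)=b\sigma x^{-1-\sigma}(1-x)^{c+\sigma-1}dx,\qquad b=\frac{\alpha\Gamma(1+c)}{\sigma\Gamma(1-\sigma)\Gamma(c+\sigma)}.$$
We call $\mu_i$ the weight of vertex $i$. Given the weights, let $Z_{ni}\sim\mathrm{Bernoulli}(\mu_i)$ independently, and let $\clique_n=\{i:Z_{ni}=1\}$. The \emph{column} of vertex $i$ is $(Z_{ni})_{n\le N}$, and its sum is $m_i$.

Let $A(x)=\#\{i:\mu_i\ge x\}$. This is a unit-rate Poisson process evaluated at time $\nu[x,1)=bx^{-\sigma}+O(1)$. By the law of the iterated logarithm, almost surely
\begin{equation}\label{eq:A}
A(x)=bx^{-\sigma}\big(1+O(x^\beta)\big),\qquad 0<x\le1,
\end{equation}
with $\beta=\sigma/3$.

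\emph{From now on we condition on the weights.} Thus $\Prob$, $\E$ and $\Var$ refer only to the remaining randomness. Constants, written $C$ or implied by $O(\cdot)$, may depend on the weights, the parameters and $H$. We use nothing about the weights except \eqref{eq:A} for some $\beta\in(0,\sigma)$, so the results apply to every sequence in $(0,1)$ with this property.

Integration by parts in \eqref{eq:A} gives, for $t>0$ and $0<x\le1$,
\begin{gather}
\sum_i\min(1,t\mu_i)\le Ct^\sigma,\qquad \sum_{\mu_i<x}\mu_i\le Cx^{1-\sigma},\label{eq:sums}\\
\sum_{\mu_i\ge x}\mu_i^\sigma=b\sigma\log(1/x)+\xi+O(x^\beta).\label{eq:xi}
\end{gather}
The last equation defines a finite number $\xi$, which is a function of the weights.

\subsection{FULLY AND PARTIALLY OBSERVED CLIQUES}

Fix $\pi\in(0,1]$. Each clique $\clique_n$ \emph{produces} each pair of its members independently with probability $\pi$. The graph $G_N=(V,E)$ has vertex set $\clique_1\cup\dots\cup\clique_N$, and its edges are the pairs produced by at least one of these cliques. The case $\pi=1$ is the fully observed model of \citet{WT19}, and $\pi<1$ is their noisy-OR model. The graphs $G_N$ increase with $N$. Our almost sure results also describe a $\mathrm{Poisson}(\tau)$ number of cliques, since a unit-rate Poisson process satisfies $N(\tau)=\tau(1+O(\tau^{-1/3}))$ almost surely.

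\section{GRAPH PROPERTIES}

We first treat a general subgraph count, and then turn to sparsity, clustering and degrees.

\subsection{SUBGRAPH COUNTS}\label{sec:counts}

Let $H$ be a nonempty graph without isolated vertices, with vertex set $W$, $h=|W|$ vertices and $e_H$ edges. An \emph{embedding} is an injective map $\phi:W\to\mathbb N$ that sends edges of $H$ to edges of $G_N$. The number $X_H=X_H(N)$ of embeddings is the number of (not necessarily induced) copies of $H$, multiplied by the number of automorphisms of $H$.

\paragraph{The linear program.} Consider
$$\text{maximize }\sum_{v\in W}x_v\quad\text{subject to}\quad x_v\ge0\ \ (v\in W),\qquad x_u+x_v\le1\ \ (uv\in E(H)).$$
Its value $a=a(H)\ge1$ is the fractional independence number. Let $F$ be the polytope of maximizers, let $d=d(H)=\dim F$, and put
$$B=\{v:x_v=0\text{ on }F\},\quad L=\{v:x_v=1\text{ on }F\},\quad M=\{uv\in E(H):x_u+x_v=1\text{ on }F\}.$$
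By strict complementarity \citep{GT56}, there is a dual solution $(y_e)_{e\in E(H)}$, $y_e\ge 0$, such that
\begin{equation}\label{eq:dual}
\sum_ey_e=a,\qquad r_v:=\sum_{e\ni v}y_e-1\ge0,\qquad y_e>0\iff e\in M,\qquad r_v>0\iff v\in B.
\end{equation}
For every $x\in\mathbb R^W$ we then have
\begin{equation}\label{eq:identity}
\sum_vx_v=\sum_{uv\in M}y_{uv}(x_u+x_v)-\sum_{v\in B}r_vx_v.
\end{equation}
It follows that the affine hull of $F$ is
$$\aff F=\{x:x_v=0\text{ for }v\in B,\ x_u+x_v=1\text{ for }uv\in M\}.$$
Indeed, the objective equals $a$ on the right-hand set by \eqref{eq:identity}, and by averaging there is a point of $F$ at which all other constraints are strict.

Every edge at a vertex of $L$ leads to $B$ and belongs to $M$. Every edge of $M$ at a vertex of $B$ leads to $L$. The remaining edges of $M$ form a graph $M_0$ on $W_0=W\setminus(B\cup L)$. The equations $x_u+x_v=1$ leave one degree of freedom on each bipartite component of $M_0$, and none on the other components. So $M_0$ has exactly $d$ bipartite components. Choose a \emph{root} in each of them. The root coordinates parametrize $\aff F$, and we let $\vol(F)$ be the volume of $F$ in these coordinates, with $\vol(F)=1$ if $d=0$.

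\paragraph{The leading constant.} Let $\lambda(dw)=b\sigma w^{-1-\sigma}dw$ on $(0,\infty)$, and write $N_H(v)$ for the set of neighbors of $v$ in $H$. Define
\begin{align*}
\Lambda_H^{\rm core}&=\int\prod_{uv\in M_0}(1-e^{-\pi w_uw_v})\prod_{v\in W_0\text{ not a root}}\lambda(dw_v),\qquad\text{with }w_v=1\text{ at the roots},\\
\Lambda_H^{\rm hub}&=\sum_{\substack{\phi:B\to\mathbb N\\\text{injective}}}\ \prod_{v\in L}\Bigg[b\Gamma(1-\sigma)\sum_{\emptyset\ne U\subseteq N_H(v)}(-1)^{|U|+1}\Big(1-\prod_{u\in U}(1-\pi\mu_{\phi(u)})\Big)^\sigma\Bigg].
\end{align*}
These equal $1$ when $W_0=\emptyset$ and when $B=\emptyset$, respectively. Finally, let
\begin{equation}\label{eq:Lambda}
\Lambda_H=(b\sigma)^d\vol(F)\,\Lambda_H^{\rm core}\,\Lambda_H^{\rm hub}.
\end{equation}

\paragraph{The expected count.} Write $\ell=\log N$. For $s\in(0,\infty)^W$ and $uv\in E(H)$, put $z_{uv}=s_u+s_v-\ell$, and define
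\begin{align}
\omega(s)&=\exp\Big(\sigma\sum_vs_v-\sigma a\ell\Big)=\exp\Big(\sigma\sum_{e\in M}y_ez_e-\sigma\sum_{v\in B}r_vs_v\Big),\label{eq:omega}\\
\Psi(s)&=\max\Big(\max_{e\in M}|z_e|,\ \max_{e\in E(H)}z_e,\ \max_{v\in B}s_v\Big).\nonumber
\end{align}
The two expressions for $\omega$ agree by \eqref{eq:identity}. To a map $\phi$ we associate the vector $s_v=-\log\mu_{\phi(v)}$. For injective $\phi$, let $P(\phi)$ be the probability that $\phi$ is an embedding. Then
\begin{equation}\label{eq:mean}
N^{-\sigma a}\,\E X_H=\sum_{\phi\text{ injective}}P(\phi)\,\omega(s)\prod_v\mu_{\phi(v)}^\sigma.
\end{equation}

Our first result shows that this sum is concentrated where $\Psi$ is small, in spite of the dependence between edges. It uses the following case of the generalized H\"older inequality of \citet{F92}. Suppose that we have independent random elements indexed by $v$, and that each event $\mathcal A_e$ is determined by the elements indexed by a nonempty set $e$. If $t_e>0$ and $\sum_{e\ni v}t_e\le1$ for all $v$, then
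\begin{equation}\label{eq:finner}
\Prob\Big(\bigcap_e\mathcal A_e\Big)\le\prod_e\Prob(\mathcal A_e)^{t_e}.
\end{equation}

\begin{proposition}\label{prop:dom}
There is $\kappa=\kappa(H,\sigma)>0$ such that $P(\phi)\omega(s)\le Ce^{-\kappa\Psi(s)}$ for all $N$ and all injective $\phi$.
\end{proposition}

\begin{proof}
Since $P(\phi)$ increases with $\pi$, we may take $\pi=1$. Identify $v$ with $\phi(v)$. Let $E'\supseteq M$ be the set of edges of $H$ with an endpoint outside $B$. Put
$$\eta=\frac{1-\sigma}{2e_H},\qquad t_e=\sigma y_e+\eta\quad(e\in E'),\qquad T_v=\sum_{e\in E',\,e\ni v}t_e.$$
Then $T_v\le1+\sigma r_v-(1-\sigma)/2$. Hence $T_v\le1$ for $v\notin B$, and $(T_u-1)^+<\sigma r_u$ for $u\in B$.

Condition on the columns of the vertices in $B$. An edge $e=uv$ that avoids $B$ is present with probability at most $\min(1,N\mu_u\mu_v)=e^{-z_e^+}$. An edge $e=uv\in E'$ with $u\in B$ is present with conditional probability at most
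$$\min(1,m_u\mu_v)\le\max\Big(1,\frac{m_u}{N\mu_u}\Big)e^{-z_e^+}.$$
An embedding also requires $m_u\ge1$ for all $u\in B$. We apply \eqref{eq:finner} to the columns outside $B$, and then average over the independent columns in $B$. This gives
$$P(\phi)\le\prod_{e\in E'}e^{-t_ez_e^+}\prod_{u\in B}\E\Big[\mathbf 1_{\{m_u\ge1\}}\max\Big(1,\frac{m_u}{N\mu_u}\Big)^{T_u}\Big].$$
Here $m_u$ is binomial with mean $N\mu_u$. If $N\mu_u\ge1$, the expectation is at most $C$. If $N\mu_u<1$, it is at most $C(N\mu_u)^{1-T_u}$. In both cases it is at most $Ce^{(T_u-1)^+s_u}$. Multiplying by \eqref{eq:omega} and writing $z=z^+-z^-$, we obtain
$$P(\phi)\omega(s)\le C\exp\Big(-\sum_{e\in E'}(\sigma y_ez_e^-+\eta z_e^+)-\sum_{u\in B}\big(\sigma r_u-(T_u-1)^+\big)s_u\Big).$$
The claim follows, because $y_e>0$ on $M$, and an edge $uv\notin E'$ has $u,v\in B$ and $z_{uv}\le s_u+s_v$.
\end{proof}

We now evaluate \eqref{eq:mean}. On each window of values of $\ell$, we approximate it by an integral of volumes of polytopes. This integral is exactly a polynomial in $\ell$, and the polynomials from overlapping windows must nearly agree.

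\begin{proposition}\label{prop:mean}
We have $0<\Lambda_H<\infty$. There are $\delta=\delta(H,\sigma,\beta)>0$ and a polynomial $P_H$, of degree $d$ and with leading coefficient $\Lambda_H$, such that
$$\E X_H=N^{\sigma a}\big(P_H(\log N)+O(N^{-\delta})\big).$$
\end{proposition}

\begin{proof}
Let $K=2(a+2)/\beta$. Let $K'>2K+1$ be a constant, depending only on $H$ and $K$, that is large enough for Step 4. Let $R$ be large. In Steps 1--3 we assume that $K'R\le\ell\le4K'R$, and all estimates are uniform in this window.

Let $\rho$ be the measure that puts mass $\mu_i^\sigma$ at $-\log\mu_i$ for each $i$. By \eqref{eq:xi},
\begin{equation}\label{eq:rho}
\rho(0,t]=b\sigma t+\xi+O(e^{-\beta t}).
\end{equation}

\emph{Step 1: truncation.} Since $H$ has no isolated vertices, $s_v\le\ell+\Psi(s)$ for every $v$. By Proposition~\ref{prop:dom} and \eqref{eq:rho}, the terms of \eqref{eq:mean} with $\Psi>R$ contribute at most
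$$C\sum_{k\ge\lfloor R\rfloor}e^{-\kappa k}(\ell+k+1)^h=O(e^{-\kappa R/2}).$$
The remaining region $\{\Psi\le R\}$ has $\rho^{\otimes W}$-measure $O(R^h)$, and $\omega\le e^{aR}$ on it. We split it according to the \emph{type} $(S,I)$, where
$$S=\{v:s_v\le KR\}\supseteq B,\qquad I=\{e:z_e\ge-R\}\supseteq M.$$
The part of type $(S,I)$ is described by
\begin{gather}
s_u\le R\ \ (u\in B),\qquad s_u\le KR\ \ (u\in S\setminus B),\label{eq:heavy}\\
s_v>KR\ \ (v\notin S),\qquad |z_e|\le R\ \ (e\in I),\qquad z_e<-R\ \ (e\notin I).\label{eq:cell}
\end{gather}
If this part is nonempty, no edge of $I$ has both endpoints in $S$, because $K'>2K+1$.

\emph{Step 2: the embedding probability.} Fix a type. For $v\notin S$ let $S_v=\{u\in S:uv\in I\}$, and for $U\subseteq S$ let $p_U=1-\prod_{u\in U}(1-\pi e^{-s_u})$. Define
$$q_v(w)=\sum_{U\subseteq S_v}(-1)^{|U|}e^{-wp_U},\qquad
\Phi(s)=\prod_{e\in I,\ e\cap S=\emptyset}\big(1-\exp(-\pi e^{-z_e})\big)\prod_{v\notin S}q_v(e^{\ell-s_v}).$$
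The number $q_v(w)$ is the probability that $S_v$ is covered by a $\mathrm{Poisson}(w)$ number of independent sets, each containing every $u$ independently with probability $\pi e^{-s_u}$. So $0<\Phi\le1$. We claim that, for injective $\phi$ of this type,
\begin{equation}\label{eq:local}
P(\phi)=\Phi(s)+O\big(e^{(2-K)R}+\exp(-\pi e^R)\big).
\end{equation}

An edge outside $I$ is absent with probability at most $\exp(-\pi e^R)$, so we need only consider $I$. For $J\subseteq I$, let $f(J)$ be the probability that a single clique produces the image of some edge of $J$. All edges of $I$ are present with probability $\sum_{J\subseteq I}(-1)^{|J|}(1-f(J))^N$. Since $Nf(J)\le e_He^R$, replacing $(1-f(J))^N$ by $e^{-Nf(J)}$ costs $O(e^{2R-\ell})$.

Partition $I$ into blocks as follows. Each edge that avoids $S$ is a block, and for each $v\notin S$ the edges from $v$ to $S_v$ form a block. Of two edges in different blocks, one has an endpoint that lies neither in $S$ nor in the other edge. A single clique therefore produces both with probability at most $N^{-1}e^Re^{-KR}$. By the Bonferroni inequalities,
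$$Nf(J)=\sum_{\text{blocks }I'}Nf(J\cap I')+O(e^{(1-K)R}).$$
After this substitution, the sum over $J$ factorizes over the blocks. For an edge $e$ avoiding $S$ we have $Nf(\{e\})=\pi e^{-z_e}$. For the set of edges from $v$ to $U\subseteq S_v$ we have $Nf=e^{\ell-s_v}p_U$. The product is thus $\Phi(s)$, which proves \eqref{eq:local}.

Since $K\ge a+4$, replacing $P(\phi)$ by $\Phi(s)$ changes the truncated sum by $O(e^{-R})$.

\emph{Step 3: from sums to integrals.} We keep the requirement that $\phi$ is injective on $S$, and drop it elsewhere. A vertex in $S$ and a vertex outside $S$ cannot have the same image. A vertex outside $S$ has $\mu_{\phi(v)}^\sigma\le e^{-\sigma KR}$. So the added terms contribute $O(R^he^{aR-\sigma KR})=O(e^{-R})$.

Fix the type and $\phi|_S$. The sum over the remaining images is now the integral of $\Phi\omega$, with respect to $\rho^{\otimes(W\setminus S)}$, over the convex polytope $\Omega\subseteq(KR,\ell+R]^{W\setminus S}$ given by \eqref{eq:cell}. For every $\gamma\ge0$, the function $t\mapsto\exp(-\gamma e^{-t})$ has derivative in $[0,1]$. Hence $\Phi\omega$ and its gradient in these coordinates are $O(e^{aR})$ on $\Omega$.

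Tile $(KR,\infty)^{W\setminus S}$ by half-open cubes of side $\varepsilon=e^{-\beta KR/2}=e^{-(a+2)R}$. By \eqref{eq:rho}, each cube has measure $(b\sigma\varepsilon)^{h-|S|}(1+O(\varepsilon))$. The polytope has a bounded number of facets, so the cubes that meet its boundary have total volume $O(\varepsilon R^{h-|S|})$. We may therefore replace $\rho$ by $b\sigma$ times Lebesgue measure in the coordinates outside $S$. After summing over $\phi|_S$ and the types, the error is $O(R^he^{aR}\varepsilon)=O(e^{-R})$.

With $\kappa'=\min(1,\kappa/2)$, we have shown that
\begin{equation}\label{eq:window}
N^{-\sigma a}\E X_H=Q_R(\ell)+O(e^{-\kappa'R})\qquad\text{for }K'R\le\ell\le4K'R,
\end{equation}
where
\begin{equation}\label{eq:Q}
Q_R(\ell)=\sum_{S\supseteq B,\ I\supseteq M}(b\sigma)^{h-|S|}\sum_{\phi|_S}\ \prod_{u\in S}\mu_{\phi(u)}^\sigma\int_\Omega\Phi\,\omega\prod_{v\notin S}ds_v.
\end{equation}
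The inner sum runs over the finitely many injections satisfying \eqref{eq:heavy}, a set that does not depend on $\ell$. Formula \eqref{eq:Q} defines $Q_R(\ell)$ for all real $\ell\ge K'R$.

\emph{Step 4: $Q_R$ is a polynomial on $[K'R,\infty)$.} We use a standard fact about polytopes. Let $\mathbf A$ be a matrix with $k$ columns such that $\mathbf A\zeta\le0$ only for $\zeta=0$. Then there are finitely many linear forms in $\mathbf f$ such that, on each set where all of them have constant sign ($-$, $0$ or $+$), the volume of $\{\zeta:\mathbf A\zeta<\mathbf f\}$ is a polynomial in $\mathbf f$ of degree at most $k$. To see this, note that every choice of $k$ independent rows gives a candidate vertex that is linear in $\mathbf f$. Take as forms the slacks of all constraints at all candidates. Their signs determine the vertices, the face lattice, and whether the conditions from zero rows hold. On a set of constant signs, which is convex, barycentric subdivision then writes the volume as a fixed signed sum of determinants with entries linear in $\mathbf f$. For $k=0$ we give a point volume $1$.

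Fix the type and $\phi|_S$. Extend vectors $x\in\mathbb R^{W\setminus S}$ by zero on $S$, and let $\mathcal Tx=(x_u+x_v)_{uv\in I}$. Every $x\in\Omega$ satisfies $\|\mathcal Tx-\ell\mathbf 1\|_\infty\le(2K+1)R$. If $\mathbf 1$ is not in the range of $\mathcal T$, then $\Omega$ is empty for all $\ell\ge K'R$, provided $K'$ is large.

Otherwise, fix $x^0$ with $\mathcal Tx^0=\mathbf 1$ and a linear complement of $\ker\mathcal T$, both depending only on $H$ and the type. Write
$$(s_v)_{v\notin S}=\ell x^0+g+\zeta,$$
with $g$ in the complement and $\zeta\in\ker\mathcal T$. The numbers $(z_e)_{e\in I}$ depend on $g$ and $(s_u)_{u\in S}$, but not on $\ell$ or $\zeta$. The same holds for $\omega$, by \eqref{eq:omega}. It also holds for $\Phi$, because $\ell-s_v=s_u-z_{uv}$ for $u\in S_v$, and $q_v=1$ if $S_v$ is empty.

The conditions $|z_e|\le R$ for $e\in I$ confine $g$ to a set that does not depend on $\ell$ and on which $\|g\|\le C_0R$. The other conditions in \eqref{eq:cell} take the form
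$$\mathbf A\zeta<\ell\,\mathbf f_1+\mathbf f_0.$$
Here $\mathbf A$ and $\mathbf f_1$ depend only on $H$ and the type, while $\mathbf f_0$ does not depend on $\ell$ and satisfies $\|\mathbf f_0\|\le C_0R$. The constant $C_0$ depends only on $H$ and $K$. If $\zeta\in\ker\mathcal T$ and $\mathbf A\zeta\le0$, then $\zeta\ge0$ and $\zeta_u+\zeta_v\le0$ on every edge of $H$, so $\zeta=0$. The fact above therefore applies.

Along the ray $\ell\,\mathbf f_1+\mathbf f_0$, a linear form that vanishes at $\mathbf f_1$ is constant. Each of the other forms has constant sign for $\ell\ge K'R$, once $K'$ is large. So for each $g$, the volume of the set of admissible $\zeta$ is a polynomial in $\ell\in[K'R,\infty)$ of degree at most $\dim\ker\mathcal T$. Multiplying by $\Phi\omega$ and integrating over $g$ preserves this property.

The solutions of $\mathcal Tx=\mathbf 1$, extended by zero, form an affine subspace of $\aff F$. By the definitions of $B$ and $M$, it is a proper subspace unless $(S,I)=(B,M)$. Hence $Q_R$ has degree at most $d$, and only the type $(B,M)$ contributes to the coefficient of $\ell^d$.

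\emph{Step 5: the coefficient of $\ell^d$.} For the type $(B,M)$, take $x^0$ and $g$ to vanish at the roots, and parametrize $\zeta$ by its root coordinates. This change of variables has Jacobian $1$. In terms of $x=x^0+\zeta/\ell\in\aff F$, the conditions on $\zeta$ tend, as $\ell\to\infty$, to $x_v>0$ for $v\notin B$ and $x_u+x_v<1$ for $uv\notin M$. None of these constraints is tight on all of $\aff F$. The volume in Step 4, divided by $\ell^d$, therefore tends to $\vol(F)$.

Put $w_v=e^{-g_v}$. Then $e^{-z_{uv}}=w_uw_v$ on $M_0$, and $e^{\ell-s_v}=w_v$ on $L$. Since $\sum_vx_v=a$, we also have $\omega\prod_{u\in B}\mu_{\phi(u)}^\sigma=\exp(\sigma\sum_vg_v)$. The measure $b\sigma e^{\sigma g_v}dg_v$ becomes $\lambda(dw_v)$. So the coefficient of $\ell^d$ in $Q_R$ is
$$(b\sigma)^d\vol(F)\sum_{\phi|_B}\int\prod_{uv\in M_0}(1-e^{-\pi w_uw_v})\prod_{v\in L}q_v(w_v)\prod_{v\notin B\text{ not a root}}\lambda(dw_v),$$
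where the sum and integral are restricted by $s_u\le R$ on $B$ and $|z_e|\le R$ on $M$. As $R\to\infty$ these restrictions disappear monotonically. For $v\in L$ we have $S_v=N_H(v)\neq\emptyset$, so
$$q_v(w)=\sum_{\emptyset\ne U\subseteq N_H(v)}(-1)^{|U|+1}(1-e^{-wp_U}),\qquad\text{and}\qquad\int(1-e^{-wp})\lambda(dw)=b\Gamma(1-\sigma)p^\sigma.$$
The integrand is positive, so the coefficient increases to $\Lambda_H\in(0,\infty]$.

\emph{Step 6: joining the windows.} By \eqref{eq:window}, $Q_R-Q_{2R}$ is $O(e^{-\kappa'R})$ at every point $\log N$ of $[2K'R,4K'R]$. Choose $d+1$ such points at mutual distances at least $1$. Lagrange interpolation shows that all coefficients of $Q_R-Q_{2R}$ are $O(R^de^{-\kappa'R})$. Along $R=2^j$, the polynomials $Q_R$ thus converge to a polynomial $P_H$, and the coefficients of $Q_R-P_H$ are $O(e^{-\kappa'R/2})$. By Step 5, the coefficient of $\ell^d$ in $P_H$ is $\Lambda_H$, which is therefore finite. Given a large $N$, choose $R=2^j$ with $K'R\le\ell\le4K'R$. Then \eqref{eq:window} gives the result for any $\delta<\kappa'/(8K')$.
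\end{proof}

\paragraph{Concentration.} We next bound the variance of $X_H$. For later use we also treat
$$Y_k=\#\{i\in V:\deg(i)\ge k\},\qquad k\ge0,$$
so that $Y_0=|V|$.

\begin{proposition}\label{prop:var}
For every $\varepsilon>0$ and $k\ge0$, $\Var X_H=O(N^{2\sigma a-\sigma/2+\varepsilon})$ and $\Var Y_k=O(N^{\sigma+\varepsilon})$.
\end{proposition}

\begin{proof}
Write $Y\prec t_N$ if $\|Y\|_p=O(N^\varepsilon t_N)$ for all $p\ge1$ and $\varepsilon>0$. By H\"older's inequality, such bounds can be multiplied. A sum of independent Bernoulli variables with mean $t$ has $p$th moment at most $C_p(t+t^p)$. This gives $|V|\prec N^\sigma$, by \eqref{eq:sums}. It also gives $\E\max_{n\le N}|\clique_n|^p\le C_pN$ for all $p$, and hence $\max_{n\le N}|\clique_n|\prec1$.

Given the column of $i$, the degree of $i$ is a sum of independent Bernoulli variables with mean at most $\sum_j\min(1,m_i\mu_j)\le Cm_i^\sigma$. So for $p\ge1/\sigma$,
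$$\E\deg(i)^p\le C_p\,\E m_i^{\sigma p}\le C_p\big(N\mu_i+(N\mu_i)^{\sigma p}\big).$$
Let $\bar D(x)=\max_{\mu_i<x}\deg(i)$. For $x\ge1/N$, summing over $i$ gives $\E\bar D(x)^p\le C_pN(Nx)^{\sigma p}$, so $\bar D(x)\prec(Nx)^\sigma$. By Minkowski's inequality and \eqref{eq:xi},
$$2|E|\le\sum_{\mu_i\ge1/N}\deg(i)+|V|\,\bar D(1/N)\prec N^\sigma.$$

We use the fractional edge cover bound \citep{FK98,AGM13}. It states that if $y_e\ge 0$ and $\sum_{e\ni v}y_e\ge1$ for all $v$, and $\mathcal R_e$ is a finite set of allowed ordered pairs for each edge $e$, then at most $\prod_e|\mathcal R_e|^{y_e}$ maps send every $e$ into $\mathcal R_e$. With $y$ from \eqref{eq:dual}, it gives $X_H\le(2|E|)^a\prec N^{\sigma a}$. If we require $\phi(v)=i$, each edge at $v$ has only $\deg(i)$ allowed pairs. When $E\ne\emptyset$, the number of such embeddings is thus at most
\begin{equation}\label{eq:rooted}
(2|E|)^a\Big(\frac{\deg(i)}{2|E|}\Big)^{1+r_v}\le(2|E|)^{a-1}\deg(i).
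\end{equation}

The cliques, together with the pairs they produce, are independent. Let $\Delta_n\ge0$ be the decrease in $X_H$ when clique $n$ is deleted. An embedding is lost only if clique $n$ is the sole producer of one of its edges, so $\sum_n\Delta_n\le e_HX_H$. The Efron--Stein inequality \citep[Theorem 3.1]{BLM13} gives
$$\Var X_H\le\sum_n\E\Delta_n^2\le e_H\,\E\big[X_H\max_n\Delta_n\big].$$

Let $\theta_N=N^{-1/2}\log N$. Let $\mathcal E_N$ be the event that every pair of vertices with weights at least $\theta_N$ is produced by at least two of the $N$ cliques. Then
\begin{equation}\label{eq:core}
\Prob(\mathcal E_N^c)\le A(\theta_N)^2(N+1)e^{-\pi(N-1)\theta_N^2},
\end{equation}
which decays faster than any power of $N$. On $\mathcal E_N$, every embedding counted by $\Delta_n$ uses a vertex of $\clique_n$ with weight below $\theta_N$. By \eqref{eq:rooted},
$$\mathbf 1_{\mathcal E_N}\max_n\Delta_n\le h\,\max_n|\clique_n|\;(2|E|)^{a-1}\bar D(\theta_N)\prec N^{\sigma a-\sigma/2}.$$
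On $\mathcal E_N^c$ we use $\Delta_n\le X_H$ and the Cauchy--Schwarz inequality. This proves the first bound.

For $Y_k$, the corresponding decreases satisfy $\Delta_n\le|\clique_n|$. They also satisfy $\sum_n\Delta_n\le\max(k,1)Y_k$, because at most $\max(k,1)$ cliques suffice to certify that a vertex is counted. Since $Y_k\le|V|$, the second bound follows in the same way.
\end{proof}

\begin{theorem}\label{thm:main}
Almost surely, for every graph $H$ without isolated vertices,
$$X_H(N)=N^{\sigma a(H)}\big(P_H(\log N)+O(N^{-\delta})\big)\qquad\text{as }N\to\infty,$$
where $\delta=\delta(H,\sigma,\beta)>0$. The polynomial $P_H$ is determined by $H$, $\pi$ and the weights. It has degree exactly $d(H)$, and its leading coefficient is the number $\Lambda_H\in(0,\infty)$ in \eqref{eq:Lambda}. If $a(H)=h/2$, then $\Lambda_H$ depends only on $H$, $b$, $\sigma$ and $\pi$.
\end{theorem}

\begin{proof}
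Let $N_j=\lceil j^{8/\sigma}\rceil$. By Proposition~\ref{prop:var} and Chebyshev's inequality,
$$\Prob\big(|X_H-\E X_H|>N^{\sigma a-\sigma/8}\big)=O(N^{-\sigma/4+\varepsilon}),$$
which is summable along $N_j$ for small $\varepsilon$. The Borel--Cantelli lemma and Proposition~\ref{prop:mean} give the expansion along $N_j$. Since $X_H(N)$ is nondecreasing and $N_{j+1}/N_j=1+O(N_j^{-\sigma/8})$, it extends to all $N$ after decreasing $\delta$. There are countably many graphs $H$, so the expansions hold simultaneously. Finally, \eqref{eq:dual} gives $2a=h+\sum_vr_v$. So $a=h/2$ implies $B=\emptyset$ and $\Lambda_H^{\rm hub}=1$.
\end{proof}

Table~\ref{tab:examples} evaluates \eqref{eq:Lambda} in several cases. For the path on $2k$ vertices, $M$ is the perfect matching and $F$ is the simplex $0\le x_2\le x_4\le\dots\le x_{2k}\le1$. For an odd cycle, $F$ is the single point $x\equiv1/2$. The substitution $t_{uv}=w_uw_v$ has Jacobian $2$ in logarithmic coordinates, which gives
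$$\Lambda_H^{\rm core}=\tfrac12\Big(b\sigma\int_0^\infty(1-e^{-\pi t})t^{-1-\sigma/2}dt\Big)^k.$$
For the star and for $K_{2,3}$, the set $B$ is the smaller side and $L$ is the larger side. In the last row, the term $-\pi\mu_i\mu_j$ comes from cliques that join a vertex to both $i$ and $j$ at once. The dependence between edges is therefore visible at leading order.

\begin{table}[ht]
\centering
\begin{tabular}{lccl}
\toprule
$H$ & $a$ & $d$ & $\Lambda_H/\pi^{\sigma a}$\\
\midrule
path on $2k$ vertices & $k$ & $k$ & $\big(b^2\sigma\Gamma(1-\sigma)\big)^k/k!$\\[2pt]
cycle of odd length $k$ & $k/2$ & $0$ & $2^{k-1}\big(b\Gamma(1-\sigma/2)\big)^k$\\[2pt]
star $K_{1,k}$, $k\ge2$ & $k$ & $0$ & $\big(b\Gamma(1-\sigma)\big)^k\sum_i\mu_i^{k\sigma}$\\[2pt]
$K_{2,3}$ & $3$ & $0$ & $\big(b\Gamma(1-\sigma)\big)^3\sum_{i\ne j}\big(\mu_i^\sigma+\mu_j^\sigma-(\mu_i+\mu_j-\pi\mu_i\mu_j)^\sigma\big)^3$\\
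\bottomrule
\end{tabular}
\caption{Examples of Theorem~\ref{thm:main}. In each case $X_H\sim\Lambda_HN^{\sigma a}(\log N)^d$ almost surely.}
\label{tab:examples}
\end{table}

\subsection{SPARSITY}\label{sec:sparsity}

For a single edge we can identify both coefficients of $P_H$. Let $\psi=\Gamma'/\Gamma$, and recall $\xi$ from \eqref{eq:xi}. The leading term for $|V|$ below is known \citep{TG09,BJP12}.

\begin{corollary}\label{cor:edges}
For some $\delta>0$, almost surely $|V|=b\Gamma(1-\sigma)N^\sigma(1+O(N^{-\delta}))$ and
$$|E|=\tfrac12b\Gamma(1-\sigma)(\pi N)^\sigma\Big(b\sigma\log(\pi N)+2\xi-b-b\sigma\psi(1-\sigma)+O(N^{-\delta})\Big).$$
In particular, for $\pi=1$ the average degree is
$$\frac{2|E|}{|V|}=b\log\frac{|V|}{b\Gamma(1-\sigma)}+2\xi-b-b\sigma\psi(1-\sigma)+O(|V|^{-\delta}).$$
\end{corollary}

\begin{proof}
For $t<1$ we have
\begin{equation}\label{eq:beta}
\int_0^1N(1-x)^{N-1}x^{-t}dx=\frac{\Gamma(1-t)\Gamma(N+1)}{\Gamma(N+1-t)}=\Gamma(1-t)N^t\big(1+O(1/N)\big).
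\end{equation}
Differentiating the first equality in $t$ shows that inserting $\log(1/x)$ in the integrand multiplies the integral by $\psi(N+1-t)-\psi(1-t)=\log N-\psi(1-t)+O(1/N)$.

Since $\E|V|=\int_0^1N(1-x)^{N-1}A(x)dx$, equations \eqref{eq:A} and \eqref{eq:beta} give the stated expansion for $\E|V|$. Proposition~\ref{prop:var} and the argument of Theorem~\ref{thm:main} transfer it to $|V|$.

Let $A_2(x)$ count the ordered pairs $i\ne j$ with $\mu_i\mu_j\ge x$. One member of each such pair has weight at least $\sqrt x$. As in Dirichlet's hyperbola method, \eqref{eq:A} and \eqref{eq:xi} give
$$A_2(x)=2\sum_{\mu_i\ge\sqrt x}A(x/\mu_i)-A(\sqrt x)^2-A(\sqrt x)=bx^{-\sigma}\big(b\sigma\log(1/x)+2\xi-b+O(x^{\beta/3})\big).$$
The final expression remains valid on $(0,1/\pi]$ with a larger implied constant. Substituting it in
$$2\,\E|E|=\int_0^1N(1-x)^{N-1}A_2(x/\pi)dx$$
identifies the polynomial $P_{K_2}$. Now apply Theorem~\ref{thm:main}, with $X_{K_2}=2|E|$.
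\end{proof}

The bound \eqref{eq:old} is thus too large by a power of $N$ for every $\sigma\in(0,1)$. The average degree is asymptotically an affine function of $\log|V|$. Its slope is fixed by the hyperparameters, and its intercept depends on the weights through $\xi$.

\subsection{LOCAL DENSITY AND CLUSTERING}\label{sec:clustering}

The global clustering coefficient is the proportion of two-edge paths that are closed into triangles, that is, $X_{K_3}/X_{K_{1,2}}$.

\begin{corollary}
Almost surely, the number of triangles is $\frac23b^3\Gamma(1-\sigma/2)^3(\pi N)^{3\sigma/2}(1+O(N^{-\delta}))$, and the global clustering coefficient is
$$\frac{4b\,\Gamma(1-\sigma/2)^3}{\Gamma(1-\sigma)^2\sum_i\mu_i^{2\sigma}}\,(\pi N)^{-\sigma/2}\big(1+O(N^{-\delta})\big).$$
For every $\varepsilon>0$, only $O(N^{\sigma+\varepsilon})$ triangles lie inside a generating clique.
\end{corollary}

\begin{proof}
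The first two claims follow from Theorem~\ref{thm:main} and Table~\ref{tab:examples}. For $t\in(\sigma,1]$, the expected number of triples that lie in a common clique is at most $\sum_{i,j,k}\min(1,N\mu_i\mu_j\mu_k)\le N^t(\sum_i\mu_i^t)^3=O(N^t)$. The number of such triples is nondecreasing in $N$. Markov's inequality and the Borel--Cantelli lemma along powers of two finish the proof.
\end{proof}

So almost every triangle gets its three edges from three different cliques.

The local clustering coefficient of a vertex of degree at least two is the proportion of pairs of its neighbors that are adjacent. Its average behaves very differently from the global coefficient.

\begin{proposition}\label{prop:local}
Almost surely, for every $\varepsilon>0$, all but $O(N^{\sigma(1+\sigma)/2+\varepsilon})$ vertices have a neighborhood that is a clique. The local clustering coefficient, averaged over the vertices of degree at least two, is $1-O(N^{-\sigma(1-\sigma)/2+\varepsilon})$.
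\end{proposition}

\begin{proof}
Let $n$ be a power of two and let $n\le N\le2n$. By \eqref{eq:core}, almost surely $\mathcal E_n$ holds for all large $n$. The vertices of weight at least $\theta_n$ are then pairwise adjacent in $G_N$. A vertex whose neighborhood in $G_N$ is not a clique must therefore have a neighbor of weight below $\theta_n$ in $G_{2n}$. By \eqref{eq:sums}, the expected number of vertices with such a neighbor is at most
$$\sum_i\min\Big(1,\,2n\mu_i\sum_{\mu_j<\theta_n}\mu_j\Big)\le C(n\theta_n^{1-\sigma})^\sigma\le Cn^{\sigma(1+\sigma)/2}\log n.$$
Markov's inequality and the Borel--Cantelli lemma give the first claim. The second follows because $Y_2/N^\sigma$ has a positive limit, by Proposition~\ref{prop:degree} below.
\end{proof}

\subsection{DEGREE DISTRIBUTION}\label{sec:degree}

For $j\ge1$, let $D_j$ be a sum of independent Bernoulli variables with parameters $1-(1-\pi\mu_i)^j$, $i\ge1$. Let $J$ be independent of these, with
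$$\Prob(J\ge j)=\frac{\Gamma(j-\sigma)}{\Gamma(j)\Gamma(1-\sigma)},\qquad j\ge1.$$

\begin{proposition}\label{prop:degree}
Almost surely, $Y_k/|V|\to\Prob(D_J\ge k)$ for every $k$. Moreover, $\Prob(D_J\ge k)\sim b\pi^\sigma/k$ as $k\to\infty$.
\end{proposition}

\begin{proof}
The expected number of vertices with $m_i\ge j$ is the integral of $A$ against the $\mathrm{Beta}(j,N-j+1)$ density. By \eqref{eq:A}, it is asymptotic to $\Prob(J\ge j)\,\E|V|$. Given $m_i=j$, the degree of $i$ is distributed as $D_j$ with its $i$th term omitted. The omission changes the law by at most $j\mu_i$ in total variation, which is summable over $i$. Treating each fixed $j$ in this way, and using $\Prob(J\ge j)\to0$ to discard large $j$, we get $\E Y_k/\E|V|\to\Prob(D_J\ge k)$. Since $Y_k$ is nondecreasing in $N$, Proposition~\ref{prop:var} and the argument of Theorem~\ref{thm:main} give almost sure convergence.

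By \eqref{eq:A} and \eqref{eq:beta}, $\E D_j\sim b\Gamma(1-\sigma)(\pi j)^\sigma$. Fix $\varepsilon\in(0,1)$, and choose $j_\pm=j_\pm(k)$ with $\E D_{j_\pm}\sim(1\pm\varepsilon)k$. The variables $D_j$ increase stochastically with $j$, so
$$\Prob(J\ge j_+)\,\Prob(D_{j_+}\ge k)\le\Prob(D_J\ge k)\le\Prob(J\ge j_-)+\Prob(D_{j_-}\ge k).$$
By Chernoff's bound, $\Prob(D_{j_+}<k)$ and $\Prob(D_{j_-}\ge k)$ are exponentially small in $k$. Also,
$$\Prob(J\ge j_\pm)\sim\frac{j_\pm^{-\sigma}}{\Gamma(1-\sigma)}\sim\frac{b\pi^\sigma}{(1\pm\varepsilon)k}.$$
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

Thus the number of cliques containing a typical vertex has tail index $\sigma$, but its degree has tail index $1$ for every $\sigma$. If vertices of degree below two are assigned clustering coefficient zero, Propositions~\ref{prop:local} and~\ref{prop:degree} show that the average over all vertices converges almost surely to $\Prob(D_J\ge2)$.

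\section{RELATED WORK}

The model and the bound \eqref{eq:old} are due to \citet{WT19}. They derive the bound from an estimate of \citet{CCB16} for an edge-exchangeable graph with the same edge probabilities. Corollary~\ref{cor:edges} sharpens their Proposition~2, and Theorem~\ref{thm:main} extends it to all subgraphs. Propositions~\ref{prop:local} and~\ref{prop:degree} identify the limit of the clustering coefficient that their Proposition~3 bounds from below.

The closest sharp results concern graphs with independent edges. \citet{J18} studied rank-one edge-exchangeable graphs with power-law weights. He found that the number of edges has order $|V|\log|V|$, and that the degree exponent does not depend on the exponent of the weights. For a model with infinite-mean Pareto weights, \citet{AGHL25} obtained the leading term of the mean degree, a limiting degree law with tail of order $1/k$, the orders of the expected wedge and triangle counts, and concentration of the triangle count. In the same model, \citet{CHG26} showed that the local clustering coefficient tends to one, because the neighbors of a typical vertex are hubs that are adjacent to each other. These phenomena were therefore known for independent edges, and Sections~\ref{sec:sparsity}--\ref{sec:degree} establish them, in almost sure form, for clique covers. We are not aware of an earlier expansion like Theorem~\ref{thm:main} for general $H$ in any of these models.

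The idea of locating the dominant copies of a subgraph by optimizing over the exponents of the vertex degrees appears in \citet{HLS21}. They treat configuration models with degree exponent in $(2,3)$, and obtain precise asymptotics when the optimizer is unique. In our setting, non-uniqueness is what produces the polynomial in $\log N$. Expansions of the same shape occur for multiple sums of arithmetic functions, where they are proved with Dirichlet series in several variables \citep{B01}.

\citet{A81} and \citet{FK98} showed that the largest possible number of copies of $H$ in a graph with $m$ edges has order $m^{a(H)}$. We use their upper bound in Proposition~\ref{prop:var}. Theorem~\ref{thm:main} shows that a random clique cover attains it, up to powers of $\log m$, for all $H$ at once.

A random clique cover is also an inhomogeneous random intersection graph. Subgraphs of random intersection graphs are usually studied by considering the possible clique covers of $H$ \citep{KSS99,RS26}. In Proposition~\ref{prop:dom}, Finner's inequality with exponents taken from the dual linear program handles all of these covers together.

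\section{DISCUSSION}

We have determined every subgraph count of a random clique cover, almost surely and up to a relative error that is a negative power of $N$. The results also describe what the prior assumes about a large network. In terms of the number of vertices, $X_H$ has order $|V|^{a(H)}(\log|V|)^{d(H)}$ for every choice of $\alpha$, $c$, $\sigma$ and $\pi$. The hyperparameters change the coefficients in these growth laws, but not the exponents.

We have not optimized $\delta$, and apart from the edge count we obtain the lower-order coefficients of $P_H$ only as limits. Limit laws for the remainder, and counts of induced subgraphs, are not covered by our results.

\end{document}
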